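# Spectral Embedding of Regularized Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

On a disjoint union of cliques, the signs of the regularized spectral embedding reveal the blocks from the largest to the smallest. De Lara and Bonald proved this and left open the case of stochastic block models. We treat that case for a fixed number of blocks and a mean degree growing at any rate. We find the sharp condition on the regularization parameter under which dimension $k$ of the embedding separates the $k-1$ largest blocks from the others. When the condition holds, we give the exact exponent of the number of misclassified nodes, and hence the threshold for exact recovery. When it is reversed, no embedding of bounded dimension separates these blocks with a margin.

## 1 Introduction

Spectral embedding represents the nodes of a graph by the entries of a few Laplacian eigenvectors. On sparse graphs, the adjacency matrix $A\in\mathbb R^{n\times n}$ is often first replaced by $A_\alpha=A+\alpha J$, where $J$ is the all-ones matrix (Amini et al., 2013). This adds $\tau=\alpha n$ to each degree. Let $D_\alpha=\operatorname{diag}(A_\alpha\mathbf 1)$ and $L_\alpha=D_\alpha-A_\alpha$. The embedding of dimension $k$ is the matrix $X\in\mathbb R^{n\times k}$ whose columns solve
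$$L_\alpha x=\lambda D_\alpha x\tag{1}$$
for the $k$ smallest eigenvalues.

De Lara & Bonald (2020) showed that, for disjoint cliques of distinct sizes and any $\alpha>0$, the sign of column $k$ isolates the $k-1$ largest cliques. Their proof needs all nodes of a block to have the same neighbors, and they proposed stochastic block models as the next step.

In this paper, we carry out that step. The answer now depends on $\alpha$. It is decided by comparing an eigenvalue $\sigma_k$ of the mean graph with the eigenvalue $\rho$ of a regularized star of explicit size. Let the degrees be of order $\omega\to\infty$.

- If $\sigma_k/\rho$ tends to a limit above 1, the sign of column $k$ is wrong on a fraction $e^{-(\mathcal I_k+o(1))\omega}$ of the nodes, for an explicit constant $\mathcal I_k$.
- If the limit is below 1, stars push this cut out of every embedding of bounded dimension.

On very sparse graphs, the admissible values of $\tau$ thus run from an explicit constant to an explicit multiple of $\omega^2$.

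Earlier guarantees for this embedding are sufficient conditions. Following Joseph & Yu (2016), Le et al. (2017) bounded the fluctuation of the regularized Laplacian by $O(\tau^{-1/2}(1+\omega/\tau)^{5/2})$. This gives a polynomially small error for $\omega^{5/6}\ll\tau\ll\omega^2$. Su et al. (2020) proved exact recovery under conditions with non-optimal constants. Sharp results are known for other matrices. Abbe et al. (2020) and Deng et al. (2021) treat the adjacency matrix and the unregularized Laplacians, with two equal blocks and logarithmic degrees. Zhang (2024) finds the error exponent of $k$-means on the trimmed adjacency matrix for all diverging degrees, and Zhou (2026) reaches the oracle rate by adding likelihood updates. For bounded degrees, Dong & McKenzie (2026) obtain weak recovery from the Bethe Hessian down to the Kesten–Stigum threshold.

Two works are closest to our threshold. Zhang & Rohe (2018) identified dangling trees as the obstacle that regularization removes. Dall'Amico et al. (2020) predicted a minimal value of $\tau$ for degree regularization with equal mean degrees, by a partly heuristic argument. For two equal blocks, our lower threshold coincides with theirs.

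Section 2 introduces the model and solves its mean graph. Section 3 determines the noise level left by regularization. Section 4 contains the main result, Section 5 works out examples, and Section 6 concludes.

## 2 Aggregation of Stochastic Block Models

The $n$ nodes are split into a fixed number $K\ge2$ of blocks $V_1,\dots,V_K$, whose proportions $\pi_j=|V_j|/n$ have positive limits. Distinct nodes are joined independently, with probability $a_j\omega/n$ if both are in $V_j$ and $b\omega/n$ otherwise. The constants satisfy $a_j\ge b\ge0$ and $a_j>0$, and $\omega\to\infty$. Let
$$w_j=\pi_j(a_j-b),\qquad \delta_j=w_j+b,$$
so that the mean degree in $V_j$ is about $\delta_j\omega$. We assume that $w_1>\dots>w_K$ in the limit. When the $a_j$ are equal, this is the order by size, and in all cases we call $V_1,\dots,V_{k-1}$ the $k-1$ largest blocks. The case $a_K=b$, where the last block is pure noise, is allowed.

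We assume that $\tau$ is bounded away from 0, and we write
$$t=\tau/\omega,\qquad u=b+t,\qquad g=u/(1+u).$$
The sequences $\tau$, $t$, $\tau/\omega^2$, $\omega/n$, $\omega/\log n$ and $\omega^2\log\log n/\log n$ are assumed to converge in $[0,\infty]$, which can always be arranged along a subsequence. The letters $c,C$ denote positive constants, and "whp" means with probability tending to 1. All $o(\cdot)$ bounds are deterministic and uniform over the nodes.

Let $H=D_\alpha/(1+t)$. Problem (1) becomes
$$A_\alpha x=\hat\nu Hx,\qquad \hat\nu=(1+t)(1-\lambda),\tag{2}$$
with eigenvalues $\hat\nu_1\ge\hat\nu_2\ge\dots$. The entry $h_i$ of $H$ is a convex combination of the degree $d_i$ and of $\omega$, and
$$h_i\ge h_0:=\frac{\tau}{1+t}\ge\frac12\min(\tau,\omega)\ge c,\qquad h_i\ge c\min(1+d_i,\omega).\tag{3}$$
Orthogonality refers to $\langle x,y\rangle=x^THy$. We write $\|x\|^2=x^THx$, $\|x\|_*^2=x^TH^{-1}x$ and $N=\sqrt{n\omega}$.

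Let $P$ be the block-constant matrix equal to $\mathbb EA$ off the diagonal. Let $P_\alpha=P+\alpha J$ and $\bar H=\operatorname{diag}(P_\alpha\mathbf 1)/(1+t)$. The vector $y^1=\mathbf 1$ satisfies $P_\alpha y^1=\nu_1\bar Hy^1$ with $\nu_1=1+t$, and we set $\sigma_1=1$. The other eigenvectors follow from the computation of De Lara & Bonald (2020), with sizes replaced by weights.

**Proposition 1.** *For $k=2,\dots,K$, the equation*
$$\sum_{j=1}^K\frac{\pi_j(w_j+u)}{w_j-\theta}=0\tag{4}$$
*has a unique root $\theta_k\in(w_k,w_{k-1})$, which converges and stays away from both endpoints. Let $y^k$ be the vector equal to $1/(w_j-\theta_k)$ on $V_j$, and let*
$$\sigma_k=\frac{\theta_k}{\theta_k+u},\qquad\nu_k=(1+t)\sigma_k,\qquad\gamma_k=\frac t{\theta_k+u}.$$
*Then $P_\alpha y^k=\nu_k\bar Hy^k$ and $\alpha\mathbf 1^Ty^k=-\gamma_k\omega$. Moreover, $\nu_k$ has a finite positive limit, $\nu_{k-1}-\nu_k\ge cg$, $1-\sigma_k\asymp g$ and $\gamma_k\omega\asymp h_0$.*

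*Proof.* The left side of (4) increases from $-\infty$ to $+\infty$ on $(w_k,w_{k-1})$. After division by $1+u$, its numerators have positive limits. This gives the claims on $\theta_k$.

Since $(w_j+u)/(w_j-\theta)=1+(\theta+u)/(w_j-\theta)$, equation (4) says that $\mathbf 1^Ty^k/n=-1/(\theta_k+u)$. Hence, for $i\in V_j$,
$$(P_\alpha y^k)_i=\omega\Big(\frac{w_j}{w_j-\theta_k}-\frac u{\theta_k+u}\Big)=\sigma_k\,\omega(w_j+u)\,y^k_i .$$
The estimates follow from the formulas, because $\theta_k\ge c$ and the roots are at distance at least $c$ from each other. ∎

These vectors are approximate eigenvectors of the random graph. We also need this for the graphs $A^{(i)}$ obtained by deleting all edges at a node $i$. We say that a property holds *robustly* if whp it holds for $A$ and, when $\omega=o(n)$, for all the $A^{(i)}$ at once. Each graph has its own matrix $H$, norms and eigenpairs, while $P$ is unchanged.

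**Lemma 1.** *The following hold robustly, for all $j$ and $k$.*

*(a) Apart from the node whose edges were deleted, at most $ne^{-c\omega}$ nodes have $h_v<c\omega$. Moreover, $\|\mathbf 1\|_*^2=O(n/\omega)$ and $\|y^k\|\asymp N$.*

*(b) $\|(A-P)\mathbf 1_{V_j}\|_*=o(N)$.*

*(c) For every $\eta>0$, the projection of $y^k$ on the eigenvectors of (2) with $|\hat\nu-\nu_k|\ge\eta$ has norm at most $o(gN)/\eta$.*

*Proof.* By the Chernoff bound, $d_v<\delta_K\omega/2$ has probability at most $e^{-c\omega}$, and whp there are $O(n\omega)$ edges. Markov's inequality and (3) give (a).

In the squared norm in (b), node $v$ contributes $O(1)$ in expectation on the event $d_v\ge\delta_K\omega/2$. On the complementary event it contributes at most $C\omega^2$. The expectation is therefore $O(n)=o(N^2)$, which proves (b) for $A$. Deleting the edges at $i$ changes each other entry by at most 1 and each other weight by a bounded factor. Node $i$ itself contributes $O(\omega^2)$, which is $o(N^2)$ when $\omega=o(n)$.

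For (c), we have
$$A_\alpha y^k-\nu_kHy^k=(A-P)y^k-\sigma_k\operatorname{diag}((A-P)\mathbf 1)\,y^k .$$
If $b>0$, then $g\ge c$. If $b=0$, then $A-P$ is block-diagonal and the right side equals $(1-\sigma_k)(A-P)y^k$. In both cases its $\|\cdot\|_*$ norm is $o(gN)$. We conclude by expanding $y^k$ in the eigenvectors of (2). ∎

## 3 Regularization of Sparse Graphs

Let $F$ be the adjacency matrix of a star with $s$ leaves, and $D_F$ its degree matrix. The largest eigenvalue of $(D_F+\tau I)^{-1}F$ is
$$\rho(s)=\sqrt{\frac{s}{(1+\tau)(s+\tau)}},$$
which increases to $\rho(\infty)=(1+\tau)^{-1/2}$. We show in this section that stars set the noise level. For bounded $\tau$, the relevant stars are small connected components. For large $\tau$, they are centered at the nodes of highest degree. Accordingly, let
$$\mu=\lim\frac{\log n}{\delta_K\omega},\qquad s=\begin{cases}\max(\lfloor\mu\rfloor-1,\,0)&\text{if $\tau$ is bounded,}\\[2pt] 2\log n/\log\log n&\text{if }\tau\to\infty,\end{cases}\qquad\rho=\rho(s),$$
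with $\lfloor\infty\rfloor=\infty$. On the scale of (2), the noise level is $r=\lim(1+t)\rho\in[0,\infty]$. When $\tau\to\infty$,
$$r^{-2}=\lim\Big(\frac{\omega^2}\tau+\frac{\omega^2}s\Big).\tag{5}$$

We start with two deterministic bounds. The first adapts the orientation argument used for the spectral radius by Hayes (2006). The second is a form of a result of Nagar (2017), of which we include a short proof.

**Lemma 2.** *Let $F$ be the adjacency matrix of a simple graph.*

*(a) If every set $S$ of nodes spans at most $\kappa|S|$ edges, then $\xi F\preceq D_F+\kappa(\xi^2-1)I$ for all $\xi\ge1$. In particular, $F\preceq(1+\tau/\kappa)^{-1/2}(D_F+\tau I)$.*

*(b) If $F$ is a forest whose trees have at most $m+1$ nodes, then $F\preceq\rho(m)(D_F+\tau I)$.*

*Proof.* (a) By the fractional form of Hall's theorem, each edge can share a unit mass between its endpoints so that no node receives more than $\kappa$. If the edge $iv$ gives $\phi$ to $i$, then
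$$2\xi x_ix_v\le\phi(\xi^2x_i^2+x_v^2)+(1-\phi)(x_i^2+\xi^2x_v^2).$$
Summing over the edges gives the first bound. For the second, take $\xi^2=1+\tau/\kappa$.

(b) We may assume that $F$ is a tree with exactly $m+1\ge2$ nodes. Let $q=\rho(m)$ and $Q=I-qF+q^2(D_F-I)$. The claim reads $Q\succeq(1-q^2(1+\tau))I$, and it holds for the star. The matrix $Q$ is positive definite by (a), applied with $\kappa=m/(m+1)$. Direct multiplication shows that $(1-q^2)Q^{-1}$ is the matrix $G=(q^{\operatorname{dist}(i,v)})_{i,v}$ (Bapat et al., 2006). So it suffices to show that the star maximizes the largest eigenvalue of $G$.

Entrywise, $G\le(1-q^2)I+q^2J+(q-q^2)F$, with equality for stars. Let $x\ge0$ be the Perron vector of $G$, and root the tree at a largest entry of $x$. Attaching every other node to the root, instead of its parent, gives a star and does not decrease $x^TFx$. ∎

**Lemma 3.** *If $r<\infty$, then robustly $A-P\preceq(r+o(1))H$.*

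*Proof.* Fix a small $\varepsilon>0$, on which the constants may depend. Call a node *light* if $d_v\le\varepsilon\omega$. Let $B$ be the set of nodes that are light or have $d_v\ge2\delta_1\omega$. Since $\mathbb E[(1+d_v)1_{v\in B}]\le e^{-c\omega}$, whp $B$ and its neighbors make up at most $ne^{-c\omega}$ nodes.

Let $A'$ be $A$ or $A^{(i)}$, and let $B'$ be $B$ or $B\cup\{i\}$ accordingly. Let $F$ consist of the edges of $A'$ that meet $B$. Take $x$ of norm 1 for the graph $A'$, and let $z$ be $x$ with its entries on $B'$ set to 0. Then
$$x^T(A'-P)x=z^T(A-P)z-(x-z)^TP(x+z)+x^TFx .$$

For the first term we use Theorem 2.1 of Le et al. (2017). It states that, if all edge probabilities are at most $d/n$, the following holds with probability at least $1-1/n$. Whenever the edges at a set of at most $10n/d$ nodes are deleted, leaving a graph $A^\circ$ of maximum degree $d'$, the operator norm of $A^\circ-\mathbb EA$ is at most $C(\sqrt d+\sqrt{d'})$. Applied to $B$, this gives $z^T(A-P)z\le C\sqrt\omega\,z^Tz\le C/\sqrt\omega$.

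For the second term, Cauchy–Schwarz gives $\sum_v|x_v-z_v|\le C\sqrt{|B'|}$ and $\sum_v|x_v|\le C\sqrt{n/\omega}$. This term is thus $O(\sqrt{\omega|B'|/n})=o(1)$. As $\varepsilon$ is arbitrary, it remains to prove that
$$x^TFx\le\sqrt{1+\varepsilon}\;r+3\sqrt\varepsilon+o(1).\tag{6}$$

The probability that some set of $m\le ne^{-c\omega}$ nodes spans more than $(1+\varepsilon)m$ edges is at most
$$\sum_{m}\Big(\frac{en}m\Big)^m\Big(\frac{Cm\omega}n\Big)^{(1+\varepsilon)m}\le\sum_{m\ge1}\big(C\omega^2e^{-c\varepsilon\omega}\big)^m=o(1).$$
So Lemma 2(a) applies to $F$ with $\kappa=1+\varepsilon$, and $x^TFx\le\sqrt{1+\varepsilon}\,(1+t)\rho(\infty)$. In view of (5), this proves (6) except in the two cases treated below. We may also assume that $\omega=O(\log n)$, since otherwise $B$ is empty.

Both cases use the same count. Suppose that nodes are marked according to their degree. Suppose that each is marked with probability at most $n^{-\beta}$, for a constant $\beta>0$, even given the status of a bounded number of its potential edges. Consider a fixed pattern with $f$ nodes, $m$ of them marked, and $e$ edges. Given the edges among the nodes of a copy, their degrees are independent. So the expected number of copies is $O(n^{f-e-m\beta}\omega^e)$, and whp:

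$(\ast)$ no connected subgraph of bounded size has more than $1/\beta$ marked nodes, and no cycle of bounded length has a marked node.

*Case 1: $\tau$ is bounded and $\mu<\infty$.* Mark the light nodes. For small $\varepsilon$, the Chernoff bound allows $\beta$ arbitrarily close to $1/\mu$, hence $1/\beta<\lfloor\mu\rfloor+1$. By $(\ast)$, the light nodes induce a forest whose trees have at most $s+1$ nodes. By Lemma 2(b), its edges contribute at most $r+o(1)$ to $x^TFx$.

Every other edge of $F$ joins a node of $B$ to a node that is not light, and so has weight at least $c\omega$. Marking all of $B$ shows that each node has $O(1)$ neighbors in $B$. By Cauchy–Schwarz, these edges contribute at most $C(x^TD_Fx)^{1/2}\omega^{-1/2}=o(1)$.

*Case 2: $\tau\ge c\omega^2$ and $\omega^2\ge cs$.* Here $h_0\sim\omega$ and $\log\omega\ge(1-o(1))(\log n)/s$. For $\Delta\ge\varepsilon\omega^2$,
$$\mathbb P(d_v\ge\Delta)\le(C\omega/\Delta)^\Delta\le n^{-(1-o(1))\Delta/s}.$$
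Call a node a *hub* if $d_v\ge\varepsilon\omega^2$. Whp all hubs have degree at most $(1+\varepsilon)s$, and $(\ast)$ holds with the hubs marked. As in Krivelevich & Sudakov (2003), we split off a star forest.

- The edges of $F$ that meet no hub contribute at most $3\sqrt\varepsilon+o(1)$, by Lemma 2(a) with $\kappa=2$ and $\xi=\sqrt\varepsilon\,\omega$.
- The edges from a hub to a non-hub with no other hub neighbor form disjoint stars. They contribute at most $\sqrt{1+\varepsilon}\,r+o(1)$, by Lemma 2(b).
- The remaining edges form a graph of bounded degree, and so contribute $O(1/\omega)$. Indeed, by $(\ast)$, each ball of radius 2 contains $O(1)$ hubs, and two hubs have at most one common neighbor.

This proves (6). ∎

The next lemma shows that the level $r$ is attained many times.

**Lemma 4.** *If $\tau$ is bounded, assume that $\mu\notin\{2,3,\dots\}$. For any fixed $m$ and $r'<r$, whp $\hat\nu_m\ge r'$.*

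*Proof.* The case $r=0$ follows from the same argument as below, using $m$ pairwise non-adjacent nodes; if the graph has none, it is dense, and $A_\alpha\succeq A-P\succeq-o(1)H$ whp. Assume from now on that $r>0$, which is the only case we use. Since $A_\alpha\succeq A$, it suffices to find $m$ nonzero vectors with $x^TAx\ge r'\|x\|^2$ whose supports are disjoint and joined by no edge.

Let $\tau$ be bounded. Choose an integer $s'\ge1$ with $s'+1<\mu$ and $\lim\rho(s')>r'$. Count the connected components that are stars with $s'$ leaves and lie in $V_K$. Their expected number is $ne^{-(s'+1+o(1))\delta_K\omega}\to\infty$. Two distinct such components are disjoint, and their joint probability is at most $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, whp there are at least $m$ of them. We take their top eigenvectors.

Now let $\tau\to\infty$. By (5), we have $\tau,s\ge c\omega^2$, so $\log\omega\le(1+o(1))(\log n)/s$. Choose a constant $0<\beta<\lim s/\omega^2$ with $\lim(\omega^2/\tau+1/\beta)^{-1/2}>r'$, and let $\Delta=\lceil\beta\omega^2\rceil$. Then $\omega^{-\Delta}\ge n^{-1+2\eta}$ for some constant $\eta>0$.

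Fix $U\subset V_1$ of size $\lfloor n^{1-\eta}\rfloor$. Call a node of $U$ a *center* if it has exactly $\Delta$ neighbors outside $U$, all in $V_1$, and call these neighbors its leaves. Nodes of $U$ are centers independently, with probability $\omega^{-(1+o(1))\Delta}$. So whp there are at least $m$ centers, and we keep the first $m$.

Condition on the number of neighbors that each node of $U$ has in each set $V_j\setminus U$. Whp these numbers sum to $O(|U|\omega)$, and the neighborhoods are independent and uniform. Since $\Delta=O(\log n)$, whp each leaf has only one neighbor in $U$. The edges inside $U$ and inside its complement are still unexposed. By Markov's inequality, whp the $m$ centers have no neighbor in $U$, no two leaves are adjacent, and the leaves have total degree at most $\Delta\omega^{3/2}=o(\Delta\tau)$.

For each center, let $x$ equal $(\Delta+\tau)^{-1/2}$ at the center and $(\Delta\tau)^{-1/2}$ on its leaves. Then $x^TD_\alpha x=2+o(1)$, and
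$$\frac{x^TAx}{\|x\|^2}=(1+o(1))\,t\sqrt{\frac{\Delta}{\tau(\Delta+\tau)}}=(1+o(1))\Big(\frac{\omega^2}\tau+\frac1\beta\Big)^{-1/2}>r'.\qquad∎$$

## 4 Regularization of Stochastic Block Models

Fix $k\in\{2,\dots,K\}$. The condition $\lim\sigma_k/\rho>1$ is the same as $\lim\nu_k>r$, with the convention $\sigma_k/0=\infty$. If $g\to0$, then $b=0$ and $t\to0$, so all the $\nu_m$ tend to $1>r$. We lose nothing by taking $k=K$ in that case. The next two lemmas therefore assume that
$$\lim\nu_k>r,\qquad\text{and either }k=K\text{ or }\lim g>0.\tag{7}$$

**Lemma 5.** *Under (7), the following hold robustly. We have $\hat\nu_m=\nu_m+o(g)$ for $m\le k$, and $\hat\nu_{k+1}\le\nu_k-c$. The projection $x^m$ of $y^m$ on the $m$-th eigenvector satisfies $x^1=\mathbf 1$ and, for $2\le m\le k$,*
$$\|x^m-y^m\|=o(N),\qquad\alpha\mathbf 1^Tx^m=-\gamma_m\omega+o(h_0).$$

*Proof.* Set $\nu_{K+1}=0$, and choose a constant $\vartheta$ with $\max(r,\lim\nu_{k+1})<\vartheta<\lim\nu_k$. Suppose that more than $k$ eigenvalues are at least $\vartheta$. The span of their eigenvectors then contains a unit vector $x$ orthogonal to $y^1,\dots,y^k$. By Lemma 1(c), $\langle x,y^m\rangle=o(N)$ for $m>k$.

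Since $H-\bar H=\operatorname{diag}((A-P)\mathbf 1)/(1+t)$, Lemma 1(b) gives $x^T\bar Hy^m=o(N)$ for all $m$, and $x^T\bar Hy^1=o(N)/(1+t)$. As $P_\alpha$ has rank $K$,
$$x^TP_\alpha x=\sum_{m=1}^K\nu_m\frac{(x^T\bar Hy^m)^2}{(y^m)^T\bar Hy^m}=o(1).$$
Lemma 3 now gives $\vartheta\le x^TA_\alpha x\le r+o(1)$, a contradiction.

By Lemma 1(c), each of $\nu_1,\dots,\nu_k$ is within $o(g)$ of an eigenvalue. These eigenvalues are distinct and exceed $\vartheta$, so they are the $k$ largest. Each is at distance at least $cg$ from all the others. Lemma 1(c) then gives $\|x^m-y^m\|=o(N)$.

Finally, $|\mathbf 1^T(x^m-y^m)|\le\|\mathbf 1\|_*\,o(N)=o(n)$. Also, $\mathbf 1^THx^m=\mathbf 1^T\bar Hy^m=0$ gives
$$\tau\mathbf 1^T(x^m-y^m)=-(P\mathbf 1)^T(x^m-y^m)-((A-P)\mathbf 1)^Tx^m=o(n\omega).$$
Thus $\alpha\mathbf 1^T(x^m-y^m)=o(\min(\tau,\omega))=o(h_0)$. ∎

With Lemma 1(a), this shows that $x^m_i=y^m_i+o(1)$ for all but $o(n)$ nodes. The error exponent requires a much smaller exceptional set. The following lemma is proved in the appendix.

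**Lemma 6.** *Under (7), for any constants $\eta,T>0$ and any $m\le k$, whp at most $ne^{-T\omega}$ nodes $i$ satisfy $|(Ax^m)_i-(Ay^m)_i|>\eta\omega$.*

Let $\chi_i=1$ on the $k-1$ largest blocks and $\chi_i=-1$ elsewhere. A node is *misclassified* by a vector $x$ if $\chi_ix_i\le0$. We say that $x\ne0$ *separates with a margin* if, for some constant $\eta>0$, we have $\chi_ix_i\ge\eta\|x\|/N$ for all but $o(n)$ nodes. Here $\|x\|/N$ is of the order of the weighted root mean square of the entries of $x$.

Write $y(j)$ for the value of $y^k$ on $V_j$. With all parameters replaced by their limits, let
$$\Lambda_j(\xi)=w_j\big(e^{\xi y(j)}-1\big)+b\sum_{l=1}^K\pi_l\big(e^{\xi y(l)}-1\big),\qquad\Lambda_j^*(\gamma)=\sup_{\xi\in\mathbb R}\big(\gamma\xi-\Lambda_j(\xi)\big),$$
and
$$\mathcal I_k=\min_{j\le K}\Lambda_j^*(\gamma_k)\quad\text{if }b>0,\qquad\qquad\mathcal I_k=\min_{j<k}\Lambda^*_j(\gamma_k)\quad\text{if }b=0.$$
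By Proposition 1, $\Lambda_j'(0)-\gamma_k$ is the limit of $(P_\alpha y^k)_i/\omega$ for $i\in V_j$. It is nonzero and has the sign $\chi_i$. In particular, $\mathcal I_k>0$.

We can now state the main result.

**Theorem 1.** *Let $k\in\{2,\dots,K\}$ and $\varepsilon>0$.*

*(i) Suppose that $\lim\sigma_k/\rho>1$. Then whp column $k$ of the spectral embedding, with a suitable global sign, separates the $k-1$ largest blocks from the others with a margin. The number $M_k$ of nodes that it misclassifies satisfies*
$$\big\lfloor ne^{-(\mathcal I_k+\varepsilon)\omega}\big\rfloor\le M_k\le ne^{-(\mathcal I_k-\varepsilon)\omega}.\tag{8}$$
*In particular, whp its sign gives exactly the union of the $k-1$ largest blocks if $\lim\mathcal I_k\omega/\log n>1$, and whp it does not if this limit is less than 1.*

*(ii) Suppose that $\lim\sigma_k/\rho<1$, and that $\mu\notin\{2,3,\dots\}$ if $\tau$ is bounded. Then for every fixed $m$, whp no linear combination of the first $m$ columns separates the $k-1$ largest blocks from the others with a margin.*

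*Proof.* (i) Write $x=x^k$, $y=y^k$, $\gamma=\lim\gamma_k$ and $\mathcal I=\mathcal I_k$. The margin follows from Lemma 5. By (2) and Lemmas 5 and 6, for any fixed $\eta>0$, whp all but $ne^{-(\mathcal I+\varepsilon)\omega}$ nodes satisfy
$$\Big|\frac{\hat\nu_kh_i}{\omega}\,\chi_ix_i-Z_i\Big|\le2\eta,\qquad\text{where }Z_i=\chi_i\Big(\frac{(Ay)_i}\omega-\gamma\Big).\tag{9}$$

*Upper bound.* For $i\in V_j$ and fixed $\xi$,
$$\log\mathbb Ee^{\xi(Ay)_i}\le(\Lambda_j(\xi)+o(1))\,\omega,\tag{10}$$
with equality when $\omega=o(n)$. If $\Lambda_j^*(\gamma)\ge\mathcal I$, choose $\xi$ of sign $-\chi_i$ with $\gamma\xi-\Lambda_j(\xi)>\mathcal I-\varepsilon/4$. For small $\eta$, the Chernoff bound gives $\mathbb P(Z_i\le2\eta)\le e^{-(\mathcal I-\varepsilon/2)\omega}$. Markov's inequality and (9) then bound the errors in $V_j$ by $o(ne^{-(\mathcal I-\varepsilon)\omega})$.

It remains to treat the blocks $j\ge k$ when $b=0$. We show that they contain no error. Let $S$ be the set of their nodes with $x_i\ge0$, so that $|S|=o(n)$. Let $z$ equal $x$ on $S$ and 0 elsewhere. Lemma 5 gives $\mathbf 1^Tx<0$, and no edge leaves a block. Hence $\hat\nu_kh_iz_i<(Az)_i$ for all $i\in S$. If $S$ is not empty, then $z\ne0$, and Lemma 3 gives
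$$\hat\nu_k\|z\|^2\le z^TAz\le\Big(r+o(1)+\frac{C\omega}n\|\mathbf 1_S\|_*^2\Big)\|z\|^2 .$$
By Lemma 1(a), $\|\mathbf 1_S\|_*^2=o(n/\omega)$. This contradicts $\lim\nu_k>r$.

*Lower bound.* We may assume that $ne^{-(\mathcal I+\varepsilon)\omega}\ge1$, so that $\omega=O(\log n)$. Let $j$ attain the minimum defining $\mathcal I$.

If $b>0$ or $\gamma>0$, then $\gamma$ is interior to the range of $\Lambda_j'$, so $\Lambda_j^*$ is finite and continuous near $\gamma$. The limit $\Lambda_j$ in (10) is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998), $(Ay)_i/\omega$ satisfies a large deviation principle with speed $\omega$ and rate $\Lambda_j^*$, for $i\in V_j$. For small $\eta$, we get
$$\mathbb P(Z_i<-2\eta)=e^{-(\mathcal I'+o(1))\omega},\qquad \mathcal I'=\Lambda_j^*(\gamma-2\chi_i\eta)\le\mathcal I+\varepsilon/2 .$$
The same estimate holds given the status of any one edge. The events for two nodes $i,v$ are independent given $A_{iv}$. Their covariance is thus at most $(C\omega/n)e^{-(2\mathcal I'+o(1))\omega}$, which is negligible against the product of their probabilities. By Chebyshev's inequality, whp $ne^{-(\mathcal I'+o(1))\omega}$ of these events occur. By (9), all but $ne^{-(\mathcal I+\varepsilon)\omega}$ of them give errors.

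If $b=\gamma=0$, then $\mathcal I=\lim w_{k-1}$. By the second moment argument of Lemma 4, whp $V_{k-1}$ contains $ne^{-(\mathcal I+o(1))\omega}$ isolated nodes. Each has $\hat\nu_kh_0x_i=\alpha\mathbf 1^Tx<0$, and so is misclassified.

(ii) By Lemma 4, whp $\hat\nu_m\ge\nu_k+c$. By Lemma 1(c), every $x$ of norm $N$ in the span of the first $m$ columns then satisfies $\langle x,y^k\rangle=o(N^2)$. Suppose that the set $S=\{i:\chi_ix_i<\eta\}$ has size $o(n)$, for some constant $\eta>0$. Lemma 1(b) gives $\sum_i|h_i-\bar H_{ii}|=o(N^2)$, so $\sum_{i\in S}h_i=o(N^2)$. Since $c\le\chi_iy^k_i\le C$,
$$\langle x,y^k\rangle\ge c\eta\sum_{i\notin S}h_i-CN\Big(\sum_{i\in S}h_i\Big)^{1/2}\ge(c\eta-o(1))N^2,$$
a contradiction. ∎

We add three remarks. First, $\sigma_2>\dots>\sigma_K$, so the condition in (i) passes to all earlier columns. The matrix $\operatorname{sign}(X)$ then identifies each of the $k-1$ largest blocks, up to the errors counted in (8). If $\omega/\log n\to\infty$, then $r=0$ and whp there is no error. The conclusion of De Lara & Bonald (2020) then holds as stated, for every $\tau$ bounded away from 0.

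Second, the theorem covers large constant degrees. Fix $\varepsilon>0$, and fix $\tau$ satisfying the condition in (i) for $t=0$ and $\mu=\infty$. For every large enough constant $\omega$, the bounds (8) hold with probability at least $1-\varepsilon$ for all large $n$. Otherwise we could extract a counterexample with $\omega\to\infty$ slowly.

Third, the margin in (ii) is part of the statement. An eigenvector concentrated on a few stars may have tiny nonzero entries elsewhere, and we make no claim about their signs.

## 5 Examples

Inequalities between sequences in this section are meant with a constant factor to spare.

### 5.1 Range of the regularization parameter

Let $\theta_k^0$ and $\theta_k^\infty$ be the limits of $\theta_k$ for $t\to0$ and $t\to\infty$. If $\omega^2=o(\log n/\log\log n)$, the condition in Theorem 1(i) reads
$$\Big(1+\frac b{\theta_k^0}\Big)^2-1<\tau<(\theta_k^\infty\omega)^2 .$$
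By (5), the upper constraint disappears once $(\theta_k^\infty\omega)^2>2\log n/\log\log n$. The lower constraint is unchanged as long as $\omega=o(\log n)$. It then weakens by steps, and disappears once $\delta_K\omega>\frac12\log n$.

For instance, take proportions $0.5,0.3,0.2$, with $a_j=11$ and $b=1$. Equation (4) becomes $8\theta^2-47\theta+65=0$ for $t\to0$, and $5\theta^2-31\theta+45=0$ for $t\to\infty$. On very sparse graphs, with rounded constants, column 2 isolates the largest block for $0.62<\tau<15.06\,\omega^2$. Column 3 isolates the two largest for $1.10<\tau<5.38\,\omega^2$.

### 5.2 Thinned cliques

Let $b=0$, so that the graph is obtained from disjoint cliques by deleting edges at random, and let $\tau=o(\omega)$. The condition in (i) always holds, and $\mathcal I_k=\lim w_{k-1}$. Column $k$ therefore makes no error as soon as $w_{k-1}\omega>\log n$. This is the connectivity threshold of block $k-1$, and the smaller blocks may still be disconnected. No method does better, since below this threshold both $V_{k-1}$ and $V_k$ contain many isolated nodes.

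### 5.3 Two equal blocks

For $b>0$, the proofs use the strict order of the $w_j$ only through Proposition 1, and they use $\gamma_k\omega\asymp h_0$ only as an upper bound. Take two blocks of equal size with $a_1=a_2=a>b>0$. The required properties hold with $y^2=\pm1$, $\theta_2=(a-b)/2$ and $\gamma_2=0$, so Theorem 1 applies.

For $\omega=o(\log n)$, the lower threshold is $\tau=\big(\frac{a+b}{a-b}\big)^2-1$, the value proposed by Dall'Amico et al. (2020). The exponent is $\mathcal I_2=(\sqrt a-\sqrt b)^2/2$, which for $\omega=o(n)$ is the minimax exponent of Zhang & Zhou (2016). The sign of one eigenvector is thus optimal at the exponential scale over the whole admissible range of $\tau$, with no trimming or refinement.

## 6 Conclusion and Perspectives

The regularized embedding still reveals the blocks in decreasing order when the edges are random, provided that the relevant eigenvalue of the mean graph exceeds that of a star. This criterion is sharp, and so is the resulting error exponent.

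Our results are asymptotic and concern a fixed number of blocks. They leave open the critical case $\sigma_k\sim\rho$, the case $\tau\to0$, and the exact range of $\tau$ at a given bounded degree. Bipartite and degree-corrected models are natural next cases.

## Appendix: Proof of Lemma 6

We use the leave-one-out method (Abbe et al., 2020; Zhang, 2024), with moments of growing order as in Abbe et al. (2022). The added difficulty is that the weights $h_v$ are random and may be of order 1 rather than $\omega$.

If $\omega\ge cn$, then $\sum_v|x^m_v-y^m_v|\le\|\mathbf 1\|_*\,o(N)=o(\omega)$, and the lemma follows. So assume that $\omega=o(n)$.

Let $X$ and $Y$ be the matrices with columns $x^1,\dots,x^k$ and $y^1,\dots,y^k$. Let $X^{(i)}$ and $h^{(i)}_v$ be the analogues of $X$ and $h_v$ for $A^{(i)}$. We write $|X_v|$ for the Euclidean norm of row $v$, which is at least 1 because of the first column. For a matrix $E$, let $\|E\|^2=\sum_vh_v|E_v|^2$.

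Let $\mathcal G_i$ be the event that $A^{(i)}$ satisfies the conclusions of Lemmas 1 and 5. Let $\mathcal G$ be the event that $A$ and all the $A^{(i)}$ do, which holds whp. We write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $A^{(i)}$, always on the event $\mathcal G_i$. Define
$$R_i=1+\sum_vA_{iv}\Big(\frac1\omega+\frac1{h^{(i)}_v}\Big),\qquad Q_i=\sum_vA_{iv}|X^{(i)}_v|^2 .$$
By Lemma 1(a) and (3), there is a constant $c_0>0$ such that, for $1\le q\le c_0\omega$,
$$\log\mathbb E_ie^{qR_i}\le q+C\omega(e^{Cq/\omega}-1)+C\omega e^{-c\omega+Cq}\le Cq.\tag{11}$$
Let $S_i=\{v:|X^{(i)}_v-Y_v|>\varepsilon_n\}$, where $\varepsilon_n\to0$ slowly enough that $|S_i|=o(n)$ on $\mathcal G_i$. The number $\tilde d_i$ of neighbors of $i$ in $S_i$ has conditional mean $o(\omega)$. By the Chernoff bound, for any constants $\beta,T'>0$ and large $n$,
$$\mathbb P_i(\tilde d_i>\beta\omega)\le e^{-T'\omega}.\tag{12}$$

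**Step 1: comparing $X$ with $X^{(i)}$ on $\mathcal G$.** Take an eigenpair $(x,\nu)$ of index $2,\dots,k$ for one of the graphs $A$ and $A^{(i)}$, and let $\sigma=\nu/(1+t)\in(0,1]$. Its residual in equation (2) for the other graph is
$$\pm\sum_vA_{iv}\big[(x_v-\sigma x_i)e_i+(x_i-\sigma x_v)e_v\big],$$
where the $e_v$ are the coordinate vectors. Consider the component of $x$ orthogonal to the first $k$ eigenvectors of the other graph. By the gap in Lemma 5, its norm is at most $C$ times the $\|\cdot\|_*$ norm of the residual, both norms being those of the other graph.

First let $x$ be a column of $X^{(i)}$. Since $i$ is isolated in $A^{(i)}$, we have $\nu h_0x_i=\alpha\mathbf 1^Tx$, so $|x_i|\le C$. The residual then has squared norm at most $C(d_i/h_i+1)Q_i$. By (3), $(1+d_i)/h_i\le CR_i$. The orthogonal decomposition of $X^{(i)}$ is therefore
$$X^{(i)}=XM+E,\qquad\|E\|^2\le CR_iQ_i.\tag{13}$$
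We have $\|X^{(i)}-X\|=o(N)$, because $h_v\le Ch_v^{(i)}$ for $v\neq i$, while $h_i=O(n)$ and row $i$ of $X^{(i)}$ is bounded. The columns of $X$ are orthogonal with norms of order $N$, so $M=I+o(1)$. Reading row $i$ of (13) gives
$$|X_i|^2\le C\Big(1+\frac{R_i^2Q_i}{1+d_i}\Big).\tag{14}$$

Now let $x$ be a column of $X$. By (2), entry $i$ of the residual is $\pm(\nu h_0x_i-\alpha\mathbf 1^Tx)=O(h_0|X_i|)$. The residual thus has squared norm at most $C(h_0+R_i)\max_v|X_v|^2$. All weights are at least $h_0$. So $X=X^{(i)}M'+E'$, with $M'=I+o(1)$ as before and
$$\sum_v|E'_v|^2\le CR_i\max_v|X_v|^2 .$$
For $p\ge1$, let $\Sigma=\frac1n\sum_v|X_v|^{2p}$, and define $\Sigma_i$ in the same way from $X^{(i)}$. We obtain
$$\Sigma_i\le(CR_i)^p\,\Sigma.\tag{15}$$

**Step 2: a moment bound.** Let $\ell=\min(\omega,\log n)$ and $p=\zeta\ell$, for a constant $0<\zeta\le c_0/6$ chosen below. The constants $c,C$ in this step depend neither on $\zeta$ nor on $\beta$. Let $\Phi_i=\tilde d_i/(1+d_i)\le1$. The rows of $X^{(i)}$ outside $S_i$ are bounded. So (14) and Hölder's inequality give, on $\mathcal G$,
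$$\big(R_i|X_i|^2\big)^p\le C^pR_i^{3p}\Big(1+\Phi_i^p\sum_vA_{iv}|X_v^{(i)}|^{2p}\Big).$$

By (12) and the lower tail of $d_i$, we have $\mathbb P_i(\Phi_i>\beta)\le e^{-c\omega}$ for any fixed $\beta>0$ and large $n$. This bound and (11) remain valid given $A_{iv}=1$, which changes $R_i$, $d_i$ and $\tilde d_i$ by $O(1)$. By Cauchy–Schwarz,
$$\mathbb E_i\big[R_i^{3p}\Phi_i^p\mid A_{iv}=1\big]\le C^p(\beta^p+e^{-c\omega}).$$
Setting $\kappa=\omega(\beta^p+e^{-c\omega})$, we get
$$\mathbb E_i\big[1_{\mathcal G}\,(R_i|X_i|^2)^p\big]\le C^p(1+\kappa\Sigma_i).$$

We may divide by $1+\kappa\Sigma_i$, which is a function of $A^{(i)}$. On $\mathcal G$, it is at most $(CR_i)^p(1+\kappa\Sigma)$ by (15). Taking expectations and averaging over $i$ yields
$$\mathbb E\Big[1_{\mathcal G}\,\frac{\Sigma}{1+\kappa\Sigma}\Big]\le C_0^p,$$
where $C_0$ depends neither on $\zeta$ nor on $\beta$.

Choose $\zeta$ so small that $\omega e^{-c\omega}(2C_0)^p\to0$. Then choose $\beta$ with $2C_0\beta e^{1/\zeta}<1$. Since $\omega\le e^\ell=e^{p/\zeta}$, we have $\kappa(2C_0)^p\to0$. By Markov's inequality, whp $\Sigma\le(2C_0)^p(1+\kappa\Sigma)$. Hence the event $\mathcal G'=\mathcal G\cap\{\Sigma\le(4C_0)^p\}$ holds whp.

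**Step 3: counting the exceptional nodes.** We may assume that $T\ge2$. For each node $i$, we discard three events.

- By (11), there is a constant $C_1$ with $\mathbb P_i(R_i>C_1)\le e^{-(T+1)\omega}$.
- On $\mathcal G'\cap\{R_i\le C_1\}$, inequality (15) gives $\Sigma_i\le C_2^p$ for a constant $C_2$. This last condition depends only on $A^{(i)}$. Under it, for a large constant $C_3$, at most $n(C_2/C_3^2)^p\le ne^{-(T+2)\ell}$ nodes have $|X_v^{(i)}|>C_3$. The conditional probability that $i$ has such a neighbor is $O(e^{-(T+1)\ell})$.
- By (12), $\mathbb P_i(\tilde d_i>\beta'\omega)\le e^{-(T+1)\omega}$ for any fixed $\beta'>0$.

On $\mathcal G'$ and outside these events, $d_i$ and $Q_i$ are $O(\omega)$. By Cauchy–Schwarz and (13), $\sum_vA_{iv}|E_v|\le\sqrt{R_i}\,\|E\|=O(\sqrt\omega)$. Since $X=(X^{(i)}-E)M^{-1}$,
$$\sum_vA_{iv}|X_v-Y_v|\le\sum_vA_{iv}|X^{(i)}_v-Y_v|+o(\omega)\le(C_3+C)\beta'\omega+o(\omega).$$
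This is less than $\eta\omega$ for small $\beta'$.

The expected number of exceptional nodes on $\mathcal G'$ is therefore $O(ne^{-(T+1)\ell})$. By Markov's inequality, whp there are at most $ne^{-T\ell}$ of them. If $\ell=\omega$, this is the claim. If $\ell=\log n$, this number is less than 1, so there are none. ∎
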